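# SHARP LIMITS ON THE SAVINGS OF ALONG-TRACK PROPULSIVE-DIFFERENTIAL DRAG CONTROL UNDER ALTITUDE-DEPENDENT DENSITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much delta-v differential drag can save in a rest-to-rest along-track reconfiguration when density depends on each spacecraft's altitude. The dynamics are orbit-averaged, the atmosphere is static, and J2 is omitted. For circular orbits, a convex decreasing density profile, and a fail-safe altitude floor, the largest saving over all starting altitudes and reconfiguration sizes is found exactly. It is at most twice what the midpoint-switch profile of Hunter and D'Amico saves without thrust at that floor, and the factor two is best possible. In an exponential atmosphere, the saving on circular orbits has a closed-form ceiling that is independent of density level and window length. If initially circular orbits may become eccentric in that atmosphere, drag-only control obeys an exact speed limit, and hybrid control saves at most half of the propulsive cost plus a constant. The fraction one half is best possible in the model.

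## INTRODUCTION

Large changes in along-track separation can exhaust the propellant of a small spacecraft. Hybrid control supplements thrusters with attitude-controlled drag, and Hunter and D'Amico derived closed-form drag profiles for this purpose [1]. Their along-track profile reverses the differential drag at the midpoint of the control window. Its saving is proportional to density times window length, which suggests that a swarm can save as much as desired by flying lower or waiting longer. However, along-track motion requires an altitude difference, and the higher spacecraft must remove that difference while flying through thinner air. This feedback limits how far the savings can be increased.

Previous work on optimal hybrid control treats density as an input that the maneuvers do not alter. Hunter and D'Amico extended their planner to larger reconfigurations [2] and added re-solves based on a shared time-averaged density [3]. A later solver handles general linear systems with impulsive and low-thrust actuators [4]. For drag-only control, Sin et al. numerically traded constellation acquisition time against altitude loss [5], and Traub et al. numerically minimized the decay caused by a maneuver [6].

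A separate literature treats altitude-dependent density for one spacecraft. King-Hele derived the averaged decay equations and the lifetime formula used below [7], and Ray and Scheeres extended that theory to varying attitude [8]. McInnes showed that the density gradient destabilizes fixed-thrust drag compensation [9]. Omar et al. used the scaling of decay time with ballistic coefficient to target re-entry [10], which is the idea behind the lifetime coordinate adopted here. To the author's knowledge, no earlier work gives a sharp bound over all thrust and attitude plans for a formation once this feedback makes the problem nonconvex.

This work makes three contributions for rest-to-rest along-track reconfigurations under orbit-averaged dynamics in a static atmosphere without J2. First, a sharp delta-v lower bound is proven for circular orbits above a fail-safe floor, for every smooth convex decreasing density profile (Theorem 1). The plan that attains it thrusts only at the start and switches the two attitudes at different times. Second, the bound is evaluated for an exponential atmosphere, where it remains finite when the floor is removed (Theorem 2). Third, eccentricity is admitted in that atmosphere, starting from a circular orbit. It gives no benefit without thrust (Theorem 3). With thrust it breaks the ceiling, but the best asymptotic saving is exactly one half (Theorem 4).

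The paper first introduces the dynamics and the control problem. The optimal drag profiles are then derived and proven globally optimal. Finally, the closed-form solutions and the effect of eccentricity are presented, and the bounds are evaluated for the spacecraft of [1].

## BACKGROUND

### Orbit-Averaged Dynamics

Let $a$ and $n$ be the semi-major axis and mean motion of a reference orbit, $T$ the length of the control window, and $H$ a reference length. A spacecraft with semi-major axis $a_j$ and eccentricity vector $\boldsymbol e_j$ is described by
$$h=(a_j-a)/H,\qquad \boldsymbol c=a\boldsymbol e_j/H .$$
Time is measured in units of $T$, so $t\in[0,1]$, and delta-v in units of $nH/2$. The ballistic coefficient is $bB_{\min}$ with $b\in[1,\kappa]$, where $\kappa=B_{\max}/B_{\min}>1$. The normalized density $\rho$ is the physical density multiplied by $na^2B_{\min}T/H$.

As in [1], drag is tangential, attitude changes are instantaneous and free, and the coefficients of the near-circular Gauss Variational Equations are frozen at the reference orbit. Here density is evaluated at the spacecraft's own altitude $h-\boldsymbol c\cdot\boldsymbol\nu$, where $\boldsymbol\nu=(\cos u,\sin u)$ and $u$ is the argument of latitude. Averaging over $u$, denoted $\langle\cdot\rangle$, gives the *eccentric model*
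$$\dot h=-\langle b\,\rho(h-\boldsymbol c\cdot\boldsymbol\nu)\rangle,\qquad \dot{\boldsymbol c}=-\langle b\,\rho(h-\boldsymbol c\cdot\boldsymbol\nu)\,\boldsymbol\nu\rangle, \tag{1}$$
where $b(t,u)$ is measurable. A burn of magnitude $dJ$ with tangential component $dw$ satisfies
$$dh=dw,\qquad |dw|\le dJ,\qquad |d\boldsymbol c|\le dJ, \tag{2}$$
and a purely tangential burn gives $d\boldsymbol c=\boldsymbol\nu\,dw$.

The orbit stays circular if $b$ is independent of $u$ and every tangential burn is split equally between opposite points of the orbit. This gives the *circular model*
$$dh=-b(t)\rho(h)\,dt+dw,\qquad dJ=|dw|. \tag{3}$$

Thrust consists of finitely many impulses and a bounded acceleration. In differential inequalities, an impulse is treated as a continuous change at frozen time. The prograde and retrograde parts of the cost are defined by $dJ^\pm=(dJ\pm dw)/2$.

### Lifetime as a State Parameter

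Throughout, $\rho$ is assumed positive, continuously differentiable, strictly decreasing, and convex on $\mathbb R$. Let $z(h)$ be an antiderivative of $1/\rho$, let $h=\eta(z)$ be its inverse, and define $R(z)=\eta'(z)=\rho(\eta(z))$. Eq. 3 becomes
$$dz=-b\,dt+dw/R(z). \tag{4}$$
A difference in $z$ is therefore a decay time at minimum drag. Because $(\ln R)'=\rho'(\eta(z))$, the function $R$ is strictly decreasing and log-convex, and hence convex.

The *exponential atmosphere* has scale height $H$. After a shift of the origin of $h$, it is given by $\rho=\mathrm e^{-h}$, $z=\mathrm e^h$, $\eta=\ln$, and $R=1/z$. In this case $z$ is the remaining lifetime at minimum drag, counted in control windows.

## PROBLEM DEFINITION

Two spacecraft, either of which may thrust, share a common orbit at $t=0$ and again at $t=1$. Only their along-track separation is to change. The spacecraft with the higher mean altitude is labeled $U$ and the other $L$. Secular Keplerian drift gives the change in relative mean longitude as
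$$a|\Delta\delta\lambda|=\tfrac32 nTH\,X,\qquad X=\int_0^1(h_U-h_L)\,dt. \tag{5}$$
J2 is omitted. So is the direct effect of radial thrust on longitude, which is smaller than that of an initial tangential burn by the factor $4/(3nT)$.

Let $J=J_U+J_L$ be the total cost. Without drag, $X=\int(\tfrac12-t)\,d(h_U-h_L)\le J/2$, with equality for burns at the two ends of the window. The propulsive-only minimum is therefore $nHX=2a|\Delta\delta\lambda|/(3T)$, the $\delta\lambda$ dominant cost of Chernick and D'Amico [11]. A hybrid plan saves $nH\Sigma$, where
$$\Sigma=X-\tfrac12J. \tag{6}$$
At constant density, the profile of [1] gives $\Sigma=(\kappa-1)\rho/4$.

A circular plan is *fail-safe at level* $\zeta$ if both spacecraft always satisfy
$$z(t)\ge\zeta+1-t. \tag{7}$$
If the thrusters fail at any time, the minimum-drag attitude then keeps each spacecraft at or above the floor $\eta(\zeta)$ until the window ends. The problem is to maximize $\Sigma$ over all plans, starting altitudes, and reconfiguration sizes.

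## OPTIMAL DRAG PROFILES

Consider two unpowered paths that end at $z=\zeta$. Spacecraft $U$ switches from minimum to maximum drag at $t_U$, and $L$ switches from maximum to minimum drag at $t_L$. The paths are given as
$$\begin{aligned}
\bar z_U(t)&=\min\{Z_U-t,\ \zeta+\kappa(1-t)\}, & Z_U&=\zeta+\kappa-(\kappa-1)t_U,\\
\bar z_L(t)&=\max\{Z_L-\kappa t,\ \zeta+1-t\}, & Z_L&=\zeta+1+(\kappa-1)t_L .
\end{aligned}\tag{8}$$
If $t_U+t_L\le1$, then $Z_U\ge Z_L$. An initial burn of size $\eta(Z_U)-\eta(Z_L)$ on either spacecraft turns these paths into a fail-safe plan.

For this plan, $X$ is the integral of $R$ over the region between the paths. The substitution $1-t=s_1+s_2$, $z=\zeta+s_1+\kappa s_2$ gives
$$X=(\kappa-1)\iint_\Omega R(\zeta+s_1+\kappa s_2)\,ds_1ds_2, \tag{9}$$
where $\Omega=\{0\le s_1\le1-t_L,\ 0\le s_2\le1-t_U,\ s_1+s_2\le1\}$. No burn is needed when $t_U=\tau$ and $t_L=1-\tau$, and the resulting value of $X$ is denoted $D(\tau,\zeta)$. The midpoint profile of [1] is the case $\tau=\frac12$.

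The saving separates into one term for each spacecraft, which motivates the definitions
$$\mathcal U(\zeta)=\max_{t_U\in[0,1]}\left[\int_0^1\eta(\bar z_U)\,dt-\tfrac12\eta(Z_U)\right],\qquad
\mathcal L(\zeta)=\max_{t_L\in[0,1]}\left[\tfrac12\eta(Z_L)-\int_0^1\eta(\bar z_L)\,dt\right], \tag{10}$$
and $S(\zeta)=\mathcal U(\zeta)+\mathcal L(\zeta)$.

One inequality is used repeatedly. If a path $z(t)$ is concave on $[0,t_1]$ with $t_1\le1$, then $R(z(t))$ is convex, and the trapezoid rule overestimates its integral:
$$\int_0^{t_1}R(z(t))\,dt\le\tfrac12R(z(0))+\tfrac12R(z(t_1)). \tag{11}$$
The inequality is strict if $z$ has a corner in $(0,t_1)$.

**Lemma 1.**

*(i) The maximizers in Eq. 10 are the unique solutions of*
$$\eta(Z_U)-\eta(Z_U-t_U)=\tfrac12R(Z_U),\qquad \eta(Z_L)-\eta(Z_L-\kappa t_L)=\tfrac\kappa2R(Z_L), \tag{12}$$
*and satisfy $0<t_L\le t_U<\frac12$. The value $\mathcal L$ is unchanged if $Z_L$ is unrestricted.*

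*(ii) $S$ is strictly decreasing.*

*(iii) For all $z\ge\xi$,*
$$0<\mathcal U'(\xi)\le\tfrac12R(z)+\eta(z)-\eta(\xi). \tag{13}$$

*Proof.* (i) The derivatives of the two brackets with respect to $Z_U$ and $Z_L$ are $R(Z_U)(F_U-\frac12)$ and $R(Z_L)(\frac12-F_L)$, where
$$F_U=\int_0^{t_U}\frac{R(Z_U-t)}{R(Z_U)}\,dt,\qquad F_L=\int_0^{t_L}\frac{R(Z_L-\kappa t)}{R(Z_L)}\,dt=\frac{\eta(Z_L)-\eta(\zeta+1-t_L)}{\kappa R(Z_L)}.$$
Log-convexity makes $R(Z-t)/R(Z)$ nonincreasing in $Z$, so $F_U$ increases strictly with $t_U$. The last expression shows that $F_L$ increases strictly with $t_L$. Both start at zero, and both integrands exceed one for $t>0$. Each therefore equals $\frac12$ at exactly one time, which lies in $(0,\frac12)$ and is the maximizer. These conditions are Eq. 12.

It follows that $Z_U>Z_L$, and hence
$$\frac{R(Z_U-t)}{R(Z_U)}\le\frac{R(Z_L-t)}{R(Z_L)}\le\frac{R(Z_L-\kappa t)}{R(Z_L)}\qquad(0\le t\le t_L).$$
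Since $F_U=F_L$, this forces $t_L\le t_U$. Finally, the second bracket increases for $Z_L<\zeta+1$ and decreases for $Z_L>\zeta+\kappa$.

(ii) The maximizers are unique and interior, so the envelope theorem gives
$$\mathcal U'(\zeta)=\int_{t_U}^1R(\zeta+\kappa(1-t))\,dt<\int_{t_L}^1R(\zeta+1-t)\,dt=-\mathcal L'(\zeta).$$

(iii) Take the optimal upper path ending at $\xi$, and let $z_s=Z_U-t_U$. Then $\mathcal U'(\xi)=(\eta(z_s)-\eta(\xi))/\kappa>0$. For $z\in[\xi,z_s]$, apply Eq. 11 up to the time at which the path reaches $z$, and subtract the first part of Eq. 12. The result is
$$(\eta(z_s)-\eta(z))/\kappa\le\tfrac12R(z),$$
which is also true for $z>z_s$. Adding $(\eta(z)-\eta(\xi))/\kappa\le\eta(z)-\eta(\xi)$ proves Eq. 13. ∎

Eq. 12 is a simple on-board rule. Each spacecraft switches attitude once it has lost the altitude that its initial decay rate would remove in half a window. At constant density, this is the midpoint rule of [1].

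## HYBRID DELTA-V LOWER BOUND

The preceding profiles were optimized within a small family. A general plan could also dive into denser air, hover under thrust, or climb above the atmosphere. The next result shows that none of these increases the largest saving.

**Theorem 1.** *In the circular model, every plan that is fail-safe at level $\zeta$ has $\Sigma\le S(\zeta)$. Equivalently, its total delta-v satisfies*
$$\Delta v\ \ge\ \frac{2a|\Delta\delta\lambda|}{3T}-nH\,S(\zeta). \tag{14}$$
*Equality holds for the plan of Eqs. 8 and 12, which needs a thruster on only one spacecraft.*

The proof bounds each spacecraft separately. Let $h_0$ be the common initial altitude and $z_1$ the common final value of $z$.

**Lemma 2.** *Every circular trajectory from $h_0$ to $z_1$ with cost $J_U$ satisfies*
$$\int_0^1h_U\,dt-\tfrac12h_0-\tfrac12J_U\le\mathcal U(z_1). \tag{15}$$

*Proof.* Replace each impulse by a short ramp in $h$, keeping the endpoints and $b$ fixed. As the ramps shrink, $\int h_U\,dt$ and the cost converge to their original values. It therefore suffices to treat thrust bounded by $|\dot w|\le M$, for arbitrary $M$.

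Maximize the left side of Eq. 15 over such controls, with $h(1)$ fixed and $h_0$ free. Backward integration gives
$$h(1)-M\le h\le h(1)+M+\kappa\rho(h(1)-M).$$
The control set is compact and convex, the dynamics are affine in the controls, and the cost is convex in them. A maximizer exists by Filippov's theorem [12].

Because the initial state is free, the maximum principle [12] holds in normal form, with Hamiltonian $h-\frac12|\dot w|+p(\dot w-b\rho(h))$. The costate satisfies
$$\dot p=-1+p\,b\,\rho'(h),\qquad p(0)=\tfrac12 .$$
Thrust is off where $|p|<\frac12$. Also, $b=1$ where $p>0$ and $b=\kappa$ where $p<0$. Since $\dot p\le-1$ while $p\ge0$, the costate falls below $\frac12$ immediately, crosses zero once, and remains negative.

Suppose that $p$ first reaches $-\frac12$ at some $t_1\le1$. On $[0,t_1]$ there is no thrust, $z$ is concave with a corner, and
$$\frac{d}{dt}\big(p\rho(h)\big)=\rho(-1+pb\rho')-p\rho'b\rho=-\rho(h).$$
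Integration gives equality in Eq. 11, contradicting its strict form. The maximizer thus uses no thrust and is one of the paths $\bar z_U$ ending at $z_1$. ∎

**Lemma 3.** *Let $y(t)=z_L(t)-(1-t)$ and $\xi_0=\min y$. For a fail-safe plan,*
$$\tfrac12h_0-\int_0^1h_L\,dt-\tfrac12J_L\le\mathcal L(\xi_0)+\mathcal U(\xi_0)-\mathcal U(z_1). \tag{16}$$

*Proof.* Define $Z_L$ by $\eta(Z_L)=h_0-J_L^-$. By Eq. 4, drag cannot decrease $\eta(z_L+\kappa t)$. Since $R$ is decreasing, thrust decreases it by at most $dJ_L^-$. Therefore
$$z_L(t)\ge Z_L-\kappa t. \tag{17}$$
Consequently $z_L\ge\bar z_L$, where $\bar z_L=\max\{Z_L-\kappa t,\ \xi_0+1-t\}$. Choose $t'$ with $y(t')=\xi_0$. Eq. 17 at $t'$ shows that $\bar z_L=\xi_0+1-t$ on $[t',1]$.

For $y\ge\xi_0$, define
$$\Psi(t,y)=\int_{\xi_0}^y\big[\mathcal U'(\xi)+\eta(\xi)-\eta(\xi+1-t)\big]_+\,d\xi,$$
where $[x]_+=\max(x,0)$. Along the trajectory, Eq. 13 gives $0\le\Psi_y\le\frac12R(z_L)$. The rate of increase of $\Psi$ in its first argument is at most
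$$\int_{\xi_0}^yR(\xi+1-t)\,d\xi=h_L-\eta(\xi_0+1-t).$$
Eq. 4 also gives $dy\le dJ_L^+/R(z_L)$. Integrating from $\Psi(t',\xi_0)=0$ to $\Psi(1,z_1)$ yields
$$\mathcal U(z_1)-\mathcal U(\xi_0)\le\int_{t'}^1\big(h_L-\eta(\xi_0+1-t)\big)\,dt+\tfrac12J_L^+[t',1]. \tag{18}$$
The right side is at most $\int_0^1(h_L-\eta(\bar z_L))\,dt+\frac12J_L^+$. Lemma 1(i) gives $\frac12\eta(Z_L)-\int_0^1\eta(\bar z_L)\,dt\le\mathcal L(\xi_0)$, and Eq. 16 follows. ∎

*Proof of Theorem 1.* Adding Eqs. 15 and 16 gives $\Sigma\le S(\xi_0)$. The fail-safe condition gives $\xi_0\ge\zeta$, so $\Sigma\le S(\zeta)$ by Lemma 1(ii). The plan of Eqs. 8 and 12 has $J=\eta(Z_U)-\eta(Z_L)>0$, and its saving is $S(\zeta)$ by Eq. 10. ∎

**Corollary 1.** *In the circular model, a swarm of $N$ thruster-equipped spacecraft that starts and ends on common orbits and is fail-safe at level $\zeta$ saves at most $\lfloor N/2\rfloor nHS(\zeta)$ in total. The bound is attained.*

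*Proof.* Order the mean altitudes as $x_1\le\dots\le x_N$. Their differences are fixed by the desired reconfiguration. Without drag, spacecraft $j$ pays at least $2|x_j-(h(0)+h(1))/2|$, with equality possible when $h(0)=h(1)$. The propulsive-only minimum is therefore
$$2\min_x\sum_j|x_j-x|=2\sum_{j\le N/2}(x_{N+1-j}-x_j).$$
Apply Theorem 1 to each pair in this sum. For equality, assign $\lfloor N/2\rfloor$ spacecraft to the optimal upper path and the rest to the optimal lower path, with all starting at $Z_L$. ∎

## CLOSED-FORM SOLUTIONS FOR AN EXPONENTIAL ATMOSPHERE

Let $k=1-1/\kappa$, $\alpha=1/(2Z_U)$, and $\beta=\kappa/(2Z_L)$. For an exponential atmosphere, Eq. 12 reads $Z_U-t_U=Z_U\mathrm e^{-\alpha}$ and $Z_L-\kappa t_L=Z_L\mathrm e^{-\beta}$. Eliminating the switch times through Eq. 8 gives
$$\alpha=\alpha_0(1-k\mathrm e^{-\alpha}),\qquad \beta=\beta_0\big(1+(\kappa-1)\mathrm e^{-\beta}\big),$$
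where $\alpha_0=\kappa/(2(\zeta+\kappa))$ and $\beta_0=1/(2(\zeta+1))$. In terms of the principal Lambert function $W_0$, the positive solutions are
$$\alpha=\alpha_0+W_0(-k\alpha_0\mathrm e^{-\alpha_0}),\qquad\beta=\beta_0+W_0\big((\kappa-1)\beta_0\mathrm e^{-\beta_0}\big). \tag{19}$$
Integration along the two linear pieces of each path gives
$$\int_0^1\ln\bar z_U\,dt=\Big(1+\frac\zeta\kappa\Big)(\ln Z_U-\alpha)-\frac\zeta\kappa\ln\zeta-\frac12,\qquad \int_0^1\ln\bar z_L\,dt=(1+\zeta)(\ln Z_L-\beta)-\zeta\ln\zeta-\frac12 .$$
The largest saving is therefore
$$S(\zeta)=\beta-\alpha+\frac12\ln\frac{\beta}{\kappa\alpha}+\zeta\Big(\beta+\ln\frac{2\zeta\beta}{\kappa}\Big)-\frac\zeta\kappa\big(\alpha+\ln 2\zeta\alpha\big). \tag{20}$$
Because $\ln(1-t)$ is integrable, $\mathcal U$, $\mathcal L$, and $D$ extend continuously to $\zeta=0$. The last two terms of Eq. 20 vanish there.

**Theorem 2.** *In the circular model with an exponential atmosphere, the supremum of $\Sigma$ over all plans, fail-safe or not, is*
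$$S(0)=\beta-\alpha+\frac12\ln\frac\beta{\kappa\alpha},\qquad \alpha=\frac12+W_0\Big(\frac{1-\kappa}{2\kappa\sqrt{\mathrm e}}\Big),\quad\beta=\frac12+W_0\Big(\frac{\kappa-1}{2\sqrt{\mathrm e}}\Big). \tag{21}$$
*No density level or window length permits a saving above $nHS(0)$.*

The new case is a spacecraft that needs thrust to survive the window. The following lemma bounds what it can gain.

**Lemma 4.** *In either model with an exponential atmosphere, let $z=\mathrm e^h$. If $z(t')\ge1-t'$, then*
$$\int_0^{t'}\Big[\ln\frac{1-t}{z}\Big]_+dt\le\frac{J^+[0,t']}{\mathrm e}. \tag{22}$$

*Proof.* Since $\langle b\,\mathrm e^{\boldsymbol c\cdot\boldsymbol\nu}\rangle\ge1$, both models give $dz\le-dt+z\,dJ^+$. Let $r=1-t$ and
$$V=\int_{\min(z,r)}^r\ln(1/x)\,dx\ge0.$$
Where $z<r$,
$$dV=\ln r\,dt+\ln z\,dz\ge\ln(r/z)\,dt-dJ^+/\mathrm e,$$
because $z\ln z\ge-1/\mathrm e$. Elsewhere $V=0$. Integrate, using $V(t')=0$. ∎

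*Proof of Theorem 2.* Theorem 1 covers plans with $\min y>0$, since its proof uses the fail-safe condition only for $L$. It also shows that $S(0)$ is approached.

If $\min y\le0$, choose $\xi_0\in(0,z_1)$ and let $t'$ be the last point at which $y=\xi_0$, splitting an impulse if necessary. Eqs. 17 and 18 still hold. Put $\bar z_L=\max\{Z_L-\kappa t,\ 1-t\}$. After $t'$, Eq. 17 gives $\xi_0+1-t\ge\bar z_L$. Before $t'$, it gives
$$h_L\ge\ln\bar z_L-[\ln((1-t)/z_L)]_+.$$
Eqs. 18 and 22, together with $1/\mathrm e<\frac12$, now imply
$$\int_0^1h_L\,dt+\tfrac12J_L^+\ge\int_0^1\ln\bar z_L\,dt+\mathcal U(z_1)-\mathcal U(\xi_0).$$
Combining this with Lemma 2 gives $\Sigma\le\mathcal U(\xi_0)+\mathcal L(0)$. Let $\xi_0\to0$. ∎

The optimum can now be compared with the profile of [1]. For an exponential atmosphere and $f(z)=z\ln z$, Eq. 9 evaluates to
$$D(\tau,\zeta)=k\big[f(\zeta+\tau+\kappa(1-\tau))-f(\zeta+\tau)-f(\zeta+\kappa(1-\tau))+f(\zeta)\big]. \tag{23}$$

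**Corollary 2.** *For every admissible density profile,*
$$D(\tfrac12,\zeta)\le S(\zeta)\le2D(\tfrac12,\zeta).$$
*No constant smaller than 2 holds for all $\kappa$ and $\zeta$, even in an exponential atmosphere. In that atmosphere the ratio $S(\zeta)/D(\frac12,\zeta)$ is also at most $(1+\kappa/\zeta)^3$.*

*Proof.* The first inequality follows from Theorem 1. For the second, $S$ is at most the integral in Eq. 9 taken over the whole triangle $s_1,s_2\ge0$, $s_1+s_2\le1$. This triangle consists of the square $[0,\frac12]^2$ and two corner triangles. Reflect the corners by $s_1\mapsto1-s_1$ and $s_2\mapsto1-s_2$, respectively. Their images tile the square, and each reflection increases the integrand. The corners thus contribute at most $D(\frac12,\zeta)$.

For fixed $\tau\in(0,1)$, Eq. 23 gives $D(\tau,0)\sim\tau\ln\kappa$ as $\kappa\to\infty$. Hence
$$\frac{S(0)}{D(\frac12,0)}\ge \frac{D(\tau,0)}{D(\frac12,0)}\to2\tau.$$
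Taking $\tau$ near 1 and using continuity in $\zeta$ proves sharpness.

Finally, the integrands of $F_U$ and $F_L$ are at most $1+\kappa/\zeta$. Both $1-t_U$ and $1-t_L$ are therefore at most $\frac12(1+\kappa/\zeta)$. The last claim follows from Eq. 9 and $1/(\zeta+\kappa)\le R\le1/\zeta$. ∎

## EFFECT OF ECCENTRICITY

An eccentric spacecraft can have a high mean altitude while its perigee remains in dense air. Eccentricity can be created by thrust, or at no cost by the oscillating drag profiles of [1]. This section treats both possibilities, using Eq. 1 with an exponential atmosphere. Let $c=|\boldsymbol c|$, let $\varphi$ be the angle from perigee, and let $I_m$ denote the modified Bessel functions.

If $c\le\epsilon$ throughout a plan, then $-\mathrm e^h\dot h$ under drag lies in $[1,\kappa I_0(\epsilon)]$. The upper bound of Theorem 2 then holds with $\kappa$ replaced by $\kappa I_0(\epsilon)$. The results below need no bound on $c$.

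### Lifetime of an Eccentric Orbit

King-Hele's lifetime [7] is given as
$$\Lambda=\mathrm e^{h-G(c)},\qquad G(c)=\ln\frac{2I_1(c)}{c},\qquad g=G'=\frac{I_2}{I_1}. \tag{24}$$
Three elementary estimates are needed:
$$0\le g<1,\qquad 0\le G\le c^2/8,\qquad \frac1{1-g}\le1+c. \tag{25}$$
The representation $\mathrm e^G=\frac2\pi\int_{-1}^1\mathrm e^{cx}\sqrt{1-x^2}\,dx$ gives the first and shows that $g'\ge0$. The series $\mathrm e^G=\sum_m(c^2/4)^m/(m!(m+1)!)$ and the bound $(m+1)!\ge2^m$ give the second. Bessel's equation gives $g'+g^2+3g/c=1$. Thus $3g/c\le2(1-g)$, which implies the third.

Define
$$\chi=\mathrm e^{c\cos\varphi-G}(1-g\cos\varphi)>0,\qquad q=\frac{\cos\varphi}{1-g\cos\varphi}\in\Big[-\frac1{1+g},\frac1{1-g}\Big].$$
The identity $I_0-I_2=2I_1/c$ gives $\langle\chi\rangle=1$, and $\langle\chi q\rangle=\mathrm e^{-G}I_1=c/2$. Without thrust, Eq. 1 becomes
$$\dot\Lambda=-\bar b,\qquad\bar b=\langle b\chi\rangle\in[1,\kappa],\qquad\Lambda\dot c=-\langle b\chi q\rangle, \tag{26}$$
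where the last equation applies for $c>0$. It can be written in two ways:
$$\Lambda\dot c=-\frac c2-\langle(b-1)\chi q\rangle=-\frac{\kappa c}2+\langle(\kappa-b)\chi q\rangle .$$
These imply
$$\Lambda\dot c\le\frac{\bar b-1}{1+g},\qquad\Lambda\dot c\le\kappa-\bar b. \tag{27}$$
The first bound is immediate, and it implies the second when $\bar b\le\kappa/2$. When $\bar b\ge\kappa/2$, the second form and Eq. 25 give $\Lambda\dot c\le-\kappa c/2+(\kappa-\bar b)(1+c)\le\kappa-\bar b$. Both bounds also hold almost everywhere on $\{c=0\}$, where $\dot c=0$.

### Drag-Only Control

**Theorem 3.** *In the eccentric model with an exponential atmosphere, let both spacecraft start on a common circular orbit of lifetime $z_0$, use no thrust, and end with a common lifetime $\zeta>0$. Then $z_0=\zeta+\tau+\kappa(1-\tau)$ for some $\tau\in[0,1]$, and the largest possible $X$ is $D(\tau,\zeta)$. Its supremum over all $z_0$ and $\zeta$ is*
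$$X^*=k\gamma,\qquad\text{where}\quad\mathrm e^{-\gamma}+\mathrm e^{-\gamma/\kappa}=1. \tag{28}$$
*Every such reconfiguration therefore needs $T>2a|\Delta\delta\lambda|/(3nHX^*)$, at any density level.*

*Proof.* Eq. 26 gives the existence of $\tau$. Let $\bar z_U$ and $\bar z_L$ be the paths of Eq. 8 with $Z_U=Z_L=z_0$, which attain $D(\tau,\zeta)$. Eq. 26 also gives $h_L\ge\ln\Lambda_L\ge\ln\bar z_L$. Since $h=\ln\Lambda+G$, it remains to prove for the upper spacecraft that
$$\int_0^1G\,dt\le\int_0^1(\ln\bar z_U-\ln\Lambda)\,dt. \tag{29}$$

*Change of clock.* Let $z_s=z_0-\tau$ and use $\sigma=\ln(z_s/\Lambda)$ as the independent variable. Write $\int_-$ and $\int_+$ for integrals over the negative and positive parts of its range. Define
$$dm=\Lambda\,d\sigma,\quad v=1-\frac1{\bar b}\quad(\sigma<0),\qquad\qquad dm=\frac\Lambda\kappa\,d\sigma,\quad v=\frac\kappa{\bar b}-1\quad(\sigma>0).$$
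Here $dm$ is the time element along $\bar z_U$. The actual time element is $(1-v)\,dm$ for $\sigma<0$ and $(1+v)\,dm$ for $\sigma>0$. Both paths take unit time, so $\int_-v\,dm=\int_+v\,dm$. The right side of Eq. 29 therefore equals $P_-+P_+$, where
$$P_\pm=\int_\pm|\sigma|\,v\,dm .$$
The left side equals $E_1+E_2+E_3$, where
$$E_1=\int_-G(1-v)\,dm,\qquad E_2=\int_+Gv\,dm,\qquad E_3=\int_+G\,dm .$$
Because $g/(1+g)\le\frac12$, Eq. 27 gives
$$\frac{dc}{d\sigma}\le v,\quad\frac{dG}{d\sigma}\le\frac v2\quad(\sigma<0),\qquad\qquad\frac{dc}{d\sigma}\le\min(1,v),\quad\frac{dG}{d\sigma}\le\frac12\quad(\sigma>0).$$

*The first two terms.* Let $j=\int_-v\,d\sigma$. Since $G$ starts at zero and $\Lambda$ decreases,
$$E_1\le\frac12\iint_{\sigma'<\sigma<0}v(\sigma')\Lambda(\sigma')\,(1-v(\sigma))\,d\sigma\,d\sigma' .$$
For $\sigma>0$, $G\le(j+\sigma)/2$. Hence
$$E_2\le\frac j2\int_-v\,dm+\frac{P_+}2\le\iint_{\sigma'<\sigma<0}v(\sigma')\Lambda(\sigma')\,v(\sigma)\,d\sigma\,d\sigma'+\frac{P_+}2 .$$
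On the negative range, $(1+v)/2\le1-1/(2\kappa)$. Adding the two estimates gives
$$E_1+E_2\le\Big(1-\frac1{2\kappa}\Big)P_-+\frac{P_+}2. \tag{30}$$

*The third term.* For $\sigma>0$, $c\le j+\ell$, where $\ell(\sigma)=\int_0^\sigma\min(1,v)\,d\sigma'$. Since $\ell\le\sigma$,
$$\ell^2=2\int_0^\sigma\ell\,\ell'\,d\sigma'\le2\int_0^\sigma\sigma'v\,d\sigma'.$$
The same argument run backward from zero gives $j^2\le2\int_-|\sigma|v\,d\sigma\le2P_-/z_s$. By Eq. 25, $G\le(j^2+\ell^2)/4$. The $m$-measure of the range beyond any $\sigma'\ge0$ is at most $\Lambda(\sigma')/\kappa$. Exchanging the order of integration then gives
$$E_3\le\frac{P_-}{2\kappa}+\frac{P_+}2. \tag{31}$$
Eqs. 30 and 31 add to Eq. 29.

*The supremum.* For $\tau\in\{0,1\}$, $D=0$. Otherwise, Eq. 9 shows that $D$ decreases strictly in $\zeta$. With $Z=\tau+\kappa(1-\tau)$,
$$D(\tau,0)=k\Big[\tau\ln\frac Z\tau+\kappa(1-\tau)\ln\frac Z{\kappa(1-\tau)}\Big]\le k\big[\tau\gamma+(1-\tau)\gamma\big]=k\gamma .$$
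This is Gibbs' inequality for the distributions $(\tau/Z,\ \kappa(1-\tau)/Z)$ and $(\mathrm e^{-\gamma},\mathrm e^{-\gamma/\kappa})$. Equality holds when $\tau/Z=\mathrm e^{-\gamma}$. ∎

The last step is the calculation of Shannon's capacity for a noiseless channel with symbol durations $1$ and $1/\kappa$ [13]. For $\kappa=2$, $X^*$ is the logarithm of the golden ratio.

### Hybrid Control

With thrust, the upper spacecraft can replace its stopping burn by aerobraking, a classical technique [14]. Asymptotically, no plan does better.

**Theorem 4.** *In the eccentric model with an exponential atmosphere, every plan that starts on a common circular orbit satisfies*
$$J\ge X-\Theta,\qquad\Theta=(\kappa+1)\ln(\kappa+1)-\kappa\ln\kappa. \tag{32}$$
*Its saving is thus at most half of the propulsive-only cost plus $nH\Theta/2$. For every $\kappa$, there are plans with $X\to\infty$ and $J=X+O(\ln X)$, so the fraction one half is best possible.*

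*Proof.* By Eq. 2, a burn gives $dh\le dJ^+$ and $d\ln\Lambda\ge dw-dJ=-2\,dJ^-$. By Eq. 26, drag cannot decrease $\Lambda+\kappa t$. Let $\phi(h)=\ln(\mathrm e^h+\kappa)$. Since $\Lambda(0)=\mathrm e^{h_0}$ and $\Lambda\le\mathrm e^h$, each spacecraft satisfies
$$h_0\le\ln(\Lambda(t)+\kappa t)+2J^-\le\phi(h(t))+2J^- .$$
Apply this to $L$ at time $t$ and to $U$ at time 1. The common final altitude is at most $h_L(t)+J_L^+$, and $0<\phi'<1$. Therefore
$$h_0\le\phi(h_L(t))+2J_L^-,\qquad h_0\le\phi(h_L(t))+J_L^++2J_U^- .$$
Averaging these inequalities and using $h_U\le h_0+J_U^+$ gives
$$h_U-h_L\le J-\tfrac12J_L^++\ln(1+\kappa\,\mathrm e^{-h_L}).$$
The last term is at most $\ln(1+\kappa/(1-t))+[\ln(1-t)-h_L]_+$. The first part integrates to $\Theta$. By Lemma 4, the second integrates to at most $J_L^+/\mathrm e\le J_L^+/2$. This proves Eq. 32.

For sharpness, let $\mathrm e^{h_0}=2$, keep $b=1$ on both spacecraft, and let $L$ coast. During a coast, Eq. 26 gives $\dot\Lambda=-1$ and keeps $c^2/\Lambda$ constant. Also, $G(c)=c-\frac32\ln c+O(1)$ for large $c$. For a large parameter $d$, spacecraft $U$ maneuvers as follows.

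1. At $t=0$, a prograde burn of size $d$ gives $h=d+\ln2$, $c=d$, and $\Lambda$ of order $d^{3/2}$. Until $t=1-1/d$, the coast keeps $c=d+O(1)$ and $h=d+O(1)$.
2. At $t=1-1/d$, a retrograde burn at apogee reduces $\Lambda$ to $d^{-1}+d^{-3}$. Such a burn lowers $h$ and raises $c$ by its own size, so it lowers $\ln\Lambda$ by at least that size. Its cost is $O(\ln d)$.
3. At $t=1$, the coast has reached $\Lambda=d^{-3}$, $c=O(1)$, and $h=-3\ln d+O(1)$. Two tangential burns at the apsides, of total cost $O(\ln d)$, match the orbit of $L$.

This plan has $X=d+O(1)$ and $J=d+O(\ln d)$. ∎

## NUMERICAL EVALUATION

The spacecraft of [1] have $\kappa=9$ and $a=6798$ km. An assumed scale height of 60 km gives $nH=67.6$ m/s. Table 1 evaluates Eqs. 19, 20, and 23. The entries come from the formulas and not from a full-force simulation.

**Table 1. Largest circular-model saving for $\kappa=9$. The level $\zeta$ is the lifetime left after the reconfiguration, in control windows.**

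| $\zeta$ | $t_U$ | $t_L$ | Initial burn (m/s) | Largest saving (m/s) | Midpoint profile without thrust (m/s) |
|---|---|---|---|---|---|
| 10 | 0.492 | 0.430 | 1.4 | 11.1 | 10.9 |
| 1 | 0.480 | 0.317 | 10.3 | 49.7 | 46.0 |
| 0.1 | 0.477 | 0.272 | 16.2 | 91.3 | 82.0 |
| $\to0$ | 0.477 | 0.265 | 17.2 | 108.3 | 97.6 |

For these spacecraft, $S(0)=1.602$ and $X^*=1.546$. The latter limits the mean speed of a drag-only reconfiguration to about 157 m/s. Both limits fall quickly with the area ratio. For $\kappa=1.2$, no circular plan saves more than 8.8 m/s.

The along-track validation case of [1] reports a saving of 0.0267 m/s, which corresponds to $\zeta\approx5000$. At that level, Corollary 2 leaves less than 0.6% for any fail-safe circular plan to gain. Large savings require the reconfiguration to consume a substantial part of the remaining lifetime, and the two optimal switch times then separate.

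## CONCLUSIONS AND FUTURE WORK

This work finds the limits that the density gradient places on rest-to-rest along-track hybrid control under orbit-averaged dynamics in a static atmosphere without J2. On circular orbits above a fail-safe floor, the largest saving is attained by initial thrust and one altitude-triggered attitude switch per spacecraft. It exceeds the thrust-free saving of the midpoint profile by at most a factor of two. In an exponential atmosphere, it is capped by a constant that depends only on mean motion, scale height, and ballistic coefficient ratio. From a circular start in that atmosphere, eccentricity does not improve drag-only control, and with thrust it permits an asymptotic saving of exactly one half.

Two of the sharpness statements concern limits of the model. The values $S(0)$ and $X^*$ are approached only as the remaining lifetime tends to zero, and the aerobraking plans are physically accurate only while $dH\ll a$. The results for positive $\zeta$ are attained without either limit. Theorem 1 identifies the largest saving over starting altitudes and reconfiguration sizes, so the exact hybrid minimum for each prescribed altitude and size remains open. The best additive constant in Theorem 4 and the extension to J2-coupled reconfigurations are also left for future work.

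## REFERENCES

[1] M. Hunter and S. D'Amico, "Closed-form Optimal Solutions for Propulsive-Differential Drag Control of Spacecraft Swarms," AAS 22-581, arXiv:2610.31970.

[2] M. Hunter and S. D'Amico, "Closed-form Optimal Propulsive-Differential Drag Control for Large Reconfigurations of Spacecraft Swarms," AAS 23-181, arXiv:2610.31973.

[3] M. Hunter and S. D'Amico, "Robust Closed-form Framework for Drag-Propulsive Control of Formation Flight," IEEE Aerospace Conference, 2024, arXiv:2611.02321.

[4] "Fast Fuel-Optimal Control of Linear Systems with Multiple Impulsive and Low-Thrust Actuators," arXiv:2612.06737.

[5] E. Sin, M. Arcak, and A. Packard, "Small Satellite Constellation Separation using Linear Programming based Differential Drag Commands," arXiv:1710.00104.

[6] C. Traub, S. Fasoulas, and G. Herdrich, "A Planning Tool for Optimal Three-Dimensional Formation Flight Maneuvers of Satellites in VLEO Using Aerodynamic Lift and Drag via Yaw Angle Deviations," *Acta Astronautica*, Vol. 198, 2022.

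[7] D. King-Hele, *Satellite Orbits in an Atmosphere: Theory and Applications*, Blackie, 1987.

[8] V. Ray and D. J. Scheeres, "King-Hele Orbit Theory for Periodic Orbit and Attitude Variations," arXiv:2008.10644.

[9] C. R. McInnes, "Instability of Fixed, Low-Thrust Drag Compensation," *Journal of Guidance, Control, and Dynamics*, Vol. 26, 2003.

[10] S. R. Omar, R. Bevilacqua, et al., "Spacecraft Deorbit Point Targeting Using Aerodynamic Drag," *Journal of Guidance, Control, and Dynamics*, Vol. 40, 2017.

[11] M. Chernick and S. D'Amico, "Closed-Form Optimal Impulsive Control of Spacecraft Formations Using Reachable Set Theory," *Journal of Guidance, Control, and Dynamics*, Vol. 44, 2021.

[12] L. Cesari, *Optimization—Theory and Applications*, Springer, 1983.

[13] C. E. Shannon, "A Mathematical Theory of Communication," *Bell System Technical Journal*, Vol. 27, 1948.

[14] G. D. Walberg, "A Survey of Aeroassisted Orbit Transfer," *Journal of Spacecraft and Rockets*, Vol. 22, 1985.
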